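\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Exact convex recovery of discrete-valued images with corners and junctions from finitely many X-rays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-bang regularization for the tomography of a planar object made of finitely many known materials. The edges may form any finite system of smooth arcs, with corners and junctions of any degree but without cusps. Materials that meet at a point must span a simplex of their Delaunay complex. For scalar data this means at most two consecutive values; it is no restriction for two materials, or for affinely independent multi-channel signatures. We prove that if views are drawn at random from an arbitrarily small angular range, then almost surely finitely many of them make the object the unique solution of the convex problem. Their number depends on the object and the draw. For noisy data, the Tikhonov minimizers converge in $L^1$ at a H\"older rate. No source condition is assumed: the main work is to prove that it holds.
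\end{abstract}

\section{Introduction}

We consider the recovery of a function $u^\dag$ on the unit disc $\Omega\subset\R^2$, with values in a known finite set, from its integrals along lines in finitely many directions. This is the situation in the inspection of manufactured parts, where discrete reconstruction methods work with few views \cite{BS}. The forward operator $K$ has an infinite-dimensional kernel, so any uniqueness must come from the prior knowledge. We ask whether enough of this knowledge survives in a \emph{convex} formulation, for objects that have corners and points where several edges meet.

Clason and Do \cite{CD} proposed to treat discrete-valued inverse problems with the convex multi-bang penalty $\G$, which originates in optimal control \cite{CK,CTW}. They prove subsequential convergence to a $\G$-minimizing solution, and rates in the Bregman distance under the source condition
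\begin{equation}\label{eq:source}
K^*w\in\partial\G(u^\dag).
\end{equation}
This leaves open whether the true object is $\G$-minimizing at all, and whether \eqref{eq:source} can be satisfied. For tomography, \eqref{eq:source} requires a finite sum of functions of one variable to take prescribed values along every edge, while obeying inequalities everywhere else.

Our main result (Theorem~\ref{thm:main}) is that a strict form of \eqref{eq:source} holds for every object with piecewise smooth edges without cusps, provided the materials in contact satisfy condition (A2) below. Almost surely, finitely many random views from any given angular range suffice. The edges need not be convex, algebraic or generic, and no regularity is asked of the competing solutions. Exact recovery and strong convergence rates follow. In particular, every planar set with such a boundary is determined by finitely many X-rays among all densities with values in $[0,1]$.

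The proof treats the edges from the outside inwards. A correction made at one point by a backprojection also affects the other points on the same lines. Near a smooth extreme point, lines cross the untreated edges only twice, which leads to a cohomological equation in one variable. Near an extreme junction, they may cross any number of edges. There we obtain a system that is scale invariant only in the limit, and whose limit has small divisors. We solve it by moving each frequency towards the junction until the edges look straight at that frequency, inverting the limit system, and moving the error back.

\bigskip

We now comment on earlier work. A superlevel set of a finite backprojection is called additive in geometric tomography, and additivity is the classical sufficient condition for uniqueness among measurable sets \cite{FLRS,Gardner}. It applies, for example, to sets defined by one polynomial inequality; see also \cite{LP}. Four suitable X-rays determine a planar convex body among convex bodies \cite{GM}. On the other hand, no fixed finite set of directions determines all finite unions of discs, by the switching construction in \cite[Ch.~2]{Gardner}. The number of views therefore has to depend on the object.

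Compressed sensing gives recovery guarantees in terms of wavelet sparsity, which for cartoon-like images yield an error decaying algebraically in the number of views \cite{AFST}. For total variation, stable support recovery is known under an assumed non-degenerate source condition \cite{DDP}, and exact recovery is known for an anisotropic variant and axis-parallel edges \cite{HW}. The usual total variation has no $L^2$ subgradient at the indicator of a square \cite{CDPP}, so the analogue of \eqref{eq:source} fails for it. Strong rates for multi-bang problems have been obtained under assumptions on the adjoint state \cite{CDP}. We know of no published result that gives exact convex recovery from finitely many views for general curved edges with corners and junctions.

Several of our tools are borrowed. Working from the outside inwards is familiar from support theorems \cite{Strichartz}. The maps that parallel chords induce on a curve appear in \cite{John,JK}. We also use an inequality of Lasota--Yorke type \cite{LY}, H\"ormander's theorem on generators \cite{Hormander} as it is applied in deconvolution \cite{BY}, and the classical count of zeros of splines by Rolle's theorem.

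\bigskip

Section~\ref{sec:penalty} introduces the penalty and the assumptions. Section~\ref{sec:reg} states the main theorem and derives its consequences. Sections~\ref{sec:edges} and~\ref{sec:junctions} show how to prescribe backprojections along edges and near junctions, and Section~\ref{sec:source} completes the proof.

\section{Multi-bang penalty}\label{sec:penalty}

Let $u_1,\dots,u_d\in\R^n$, $d\ge2$, be distinct, where $n$ is the number of channels. For $u\in L^2(\Omega)^n$ put
\[
\G(u)=\int_\Omega g(u)\,dx,\quad
g(v)=\min\Big\{\tfrac12\sum_j\lambda_j|u_j|^2:\lambda_j\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_ju_j=v\Big\},
\]
with $\min\emptyset=\infty$. This is the penalty of \cite{CD} for $n=1$ and that of \cite{CTW} for $n>1$. Let $s_i(q)=u_i\cdot q-\frac12|u_i|^2$. By Jensen's inequality, $g(u_i)=\frac12|u_i|^2$. If $\lambda$ is optimal for $v$, then
\[
g(v)-g(u_i)-q\cdot(v-u_i)=\sum_j\lambda_j\big(s_i(q)-s_j(q)\big).
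\]
Hence $\partial g(u_i)$ is the closed Voronoi cell $Q_i=\{q:s_i(q)\ge s_j(q)\text{ for all }j\}$. Moreover, if $s_i(q)-s_j(q)\ge\eta\ge0$ for all $j\ne i$, then
\begin{equation}\label{eq:growth}
g(v)-g(u_i)-q\cdot(v-u_i)\ge\frac{\eta\,|v-u_i|}{\max_j|u_j-u_i|}\qquad\text{for all }v\in\R^n.
\end{equation}

We assume the following about $u^\dag:\Omega\to\{u_1,\dots,u_d\}$.
\begin{itemize}
\item[(A1)] There are a nonempty compact set $\Gamma\subset\Omega$ and a finite set $\Sigma\subset\Gamma$ of \emph{vertices} such that $u^\dag$ is constant on each component of $\Omega\setminus\Gamma$, and $\Gamma_0:=\Gamma\setminus\Sigma$ is an embedded one-dimensional $C^\infty$ manifold. Near each $z\in\Sigma$, the set $\Gamma$ consists of finitely many \emph{branches}. These are $C^\infty$ arcs, smooth up to their common endpoint $z$, that leave $z$ in pairwise different directions.
\item[(A2)] For $x\in\Gamma$, let $I(x)$ index the values that $u^\dag$ takes on the components adjacent to $x$. Then the $u_i$, $i\in I(x)$, are affinely independent, and there is a $\zeta\in\R^n$ such that $I(x)=\{i:\zeta\in Q_i\}$.
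\end{itemize}
Condition (A2) says that materials in contact span a simplex of the Delaunay complex. For $n=1$, it allows two consecutive values at each point. For $n=2$ and materials in general position, it allows the edges and triangles of the Delaunay triangulation. If $u_1,\dots,u_d$ are affinely independent, and in particular if $d=2$, it always holds, since the differences $s_i(\zeta)-s_1(\zeta)$ can then be prescribed freely.

\section{Multi-bang regularization}\label{sec:reg}

For $\theta\in S^1$, let $P_\theta u(s)$ be the integral of $u$ over $\{x\in\Omega:x\cdot\theta=s\}$. Fix a nonempty open arc $\Theta\subset S^1$, and let $\theta_1,\theta_2,\dots$ be independent and uniformly distributed on $\Theta$. We set
\[
K_N:L^2(\Omega)^n\to Y_N:=L^2(-1,1)^{nN},\qquad K_Nu=(P_{\theta_j}u)_{j\le N}.
\]
The adjoint $K_N^*w(x)=\sum_{j\le N}w_j(x\cdot\theta_j)$ is called a \emph{backprojection} with \emph{profiles} $w_j$. Given integers $\kappa_z\ge2$, define the weight
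\[
\omega(x)=\dist(x,\Gamma)\prod_{z\in\Sigma}|x-z|^{\kappa_z-1}.
\]

\begin{theorem}[Exact recovery]\label{thm:main}
Let $u^\dag$ satisfy \textup{(A1)} and \textup{(A2)}. Almost surely there are $N$, integers $\kappa_z\ge2$, a constant $c>0$ and $w\in Y_N$ such that
\begin{equation}\label{eq:main}
c\int_\Omega\omega\,|u-u^\dag|\,dx\le\G(u)-\G(u^\dag)-\langle w,K_N(u-u^\dag)\rangle
\end{equation}
for all $u\in L^2(\Omega)^n$. In particular, $K_N^*w\in\partial\G(u^\dag)$, and $u^\dag$ is the only minimizer of $\G$ subject to $K_Nu=K_Nu^\dag$.
\end{theorem}

The conclusion persists for larger $N$. For $n=1$ and the values $0$ and $1$, we have $\G(u)=\frac12\int u$ on its domain, which is determined by the data. Then $u^\dag$ is the only function with $0\le u\le1$ that has these $N$ projections.

Now let $\|y^\delta-K_Nu^\dag\|\le\delta\le1$, and let $u_\alpha^\delta$ minimize
\[
\tfrac12\|K_Nu-y^\delta\|^2+\alpha\G(u).
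\]
Minimizers exist because $\G$ is weakly lower semicontinuous with bounded domain.

\begin{corollary}[Convergence rates]\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, let $\alpha$ be a fixed multiple of $\delta$, or let it satisfy $\delta\le\|K_Nu_\alpha^\delta-y^\delta\|\le\tau\delta$ for a fixed $\tau$. Put $\kappa=\max_z\kappa_z$, with $\kappa=1$ if $\Sigma=\emptyset$. Then
\[
\int_\Omega\omega\,|u_\alpha^\delta-u^\dag|\,dx\le C\delta,\qquad
\|u_\alpha^\delta-u^\dag\|_{L^1(\Omega)}\le C\delta^{2/(\kappa+3)}.
\]
On any set at positive distance from $\Sigma$, the $L^1$ error is $O(\delta^{1/2})$. The constants depend on $u^\dag$ and on the directions.
\end{corollary}
\begin{proof}
Let $e$ be the weighted error and $r=\|K_Nu_\alpha^\delta-y^\delta\|$. Minimality and \eqref{eq:main} give
\[
\tfrac12r^2+\alpha ce\le\tfrac12\delta^2+\alpha\|w\|(r+\delta).
\]
Thus $2\alpha ce\le(\delta+\alpha\|w\|)^2$ in general, and $ce\le\|w\|(\tau+1)\delta$ under the discrepancy principle. This proves the first bound.

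The error is bounded pointwise. The points within $\eta$ of $\Gamma$ or within $\rho$ of $\Sigma$ have area at most $C(\eta+\rho^2)$, and elsewhere $\omega\ge c\eta\rho^{\kappa-1}$. Taking $\eta=\rho^2$ and $\rho^{\kappa+3}=\delta$ gives the second bound. Away from $\Sigma$, take $\eta=\delta^{1/2}$.
\end{proof}

These rates hold however small $\Theta$ is. Without prior knowledge, limited-angle inversion is severely ill-posed even if all views in $\Theta$ are available \cite{Davison}.

Some restriction on the contacts is needed. For $n=1$, the next result shows that (A2) along $\Gamma_0$ is necessary for the source condition.

\begin{proposition}[Inadmissible contacts]
Assume \textup{(A1)}. If $u_i$ and $u_j$ meet along an arc of $\Gamma_0$ and $Q_i\cap Q_j=\emptyset$, then almost surely $K_N^*w\notin\partial\G(u^\dag)$ for all $N$ and all $w\in Y_N$.
\end{proposition}
\begin{proof}
Almost surely, for each $N$ some subarc is transversal to the first $N$ families of lines. For almost every $x$ on it, each $x\cdot\theta_l$ is a Lebesgue point of $w_l$. Hence $x$ is a Lebesgue point of $p=K_N^*w$. Both materials have density $\frac12$ at $x$, so $p\in\partial\G(u^\dag)$ would force $p(x)\in Q_i\cap Q_j$.
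\end{proof}

\section{Backprojections along edges}\label{sec:edges}

In this section and the next, backprojections are scalar. Almost surely, $D=\{\theta_j\}$ is dense in $\Theta$. We will impose two further conditions on $D$, in Lemmas~\ref{lem:two} and~\ref{lem:model}. Each requires tuples of distinct members of $D$ to avoid countably many null sets determined by $\Gamma$, and so holds almost surely.

For $V\subset\Sigma$, let $\W(N,m,V,\rho)$ be the Banach space of all $w\in C^m([-1,1])^N$ such that, for each $j$,
\begin{itemize}
\item $w_j$ and its first $m$ derivatives vanish at $z\cdot\theta_j$ for $z\in V$;
\item $w_j$ vanishes within distance $\rho>0$ of $z\cdot\theta_j$ for $z\in\Sigma\setminus V$.
\end{itemize}
The \emph{trace} of $w$ is the restriction of its backprojection to $\Gamma$. We call an open set $U\subset\Gamma_0$ \emph{$V$-solvable} if for every $m$ there are $k,N,\rho$ and a finite-dimensional space $F$ such that each $f\in C_c^k(U)$, extended by zero to $\Gamma$, is the trace of an element of $\W(N,m,V,\rho)$ modulo $F$. Let $O(V)$ be the union of the $V$-solvable sets. It increases with $V$. For compact $S\subset\Gamma_0$, let $C^k_S$ be the space of $C^k$ functions on $\Gamma_0$ supported in $S$.

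\begin{lemma}\label{lem:bounded}
Let $S\subset O(V)$ be compact and $m\ge1$. There are $k\ge m$, $N$, $\rho$, $C$ and a closed subspace of finite codimension in $C^k_S$ whose elements $f$ are traces of $w\in\W(N,m,V,\rho)$ with $\|w\|_{C^m}\le C\|f\|_{C^k}$.
\end{lemma}
\begin{proof}
By a partition of unity, the traces lying in $C^k_S$ have finite codimension for suitable $k,N,\rho$. The pairs $(w,f)\in\W\times C^k_S$ for which $f$ is the trace of $w$ form a Banach space. The projection $(w,f)\mapsto f$ has a range of finite codimension, which is therefore closed. Now apply the open mapping theorem.
\end{proof}

When proving solvability, we may thus ignore sufficiently smooth errors supported in a fixed compact subset of $O(V)$.

\begin{lemma}[Two crossings]\label{lem:two}
Let a line with normal in $D$ avoid $\Sigma$. Suppose all its intersections with $\Gamma$ lie in $O(V)$, except possibly for one or two transversal ones. Then these lie in $O(V)$ as well.
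\end{lemma}
\begin{proof}
Choose coordinates in which the line is $x_1=0$. For small $r$, the strip $|x_1|\le3r$ avoids $\Sigma$ and meets $\Gamma$ in one or two graphs and a compact set $S\subset O(V)$. If there is one graph, a function $f(x_1)$ on it is its own profile, up to an error supported in $S$.

Otherwise, let the graphs be $x_2=h_1(x_1)$ and $x_2=h_2(x_1)$ with $h_1<h_2$. By symmetry it suffices to treat the first. For small $t$, the lines $x_1-tx_2=\mathrm{const}$ map the first graph to the second by $\sigma_t$, where
\[
\sigma_t(x_1)-x_1=t\big(h_2(\sigma_t(x_1))-h_1(x_1)\big).
\]
Call $t$ available if the normal of these lines is in $D$. For $v\in C_c^k(-r,r)$, subtract from $v(x_1)$ the function of $x_1-tx_2$ that agrees with it on the second graph. Up to an error in $C^k_S$, the trace is
\begin{equation}\label{eq:cob}
v-v\circ\sigma_t
\end{equation}
on the first graph and zero elsewhere. It remains to represent functions supported near $0$, modulo a finite-dimensional space, as sums of terms \eqref{eq:cob} with finitely many available $t$ and with $v$ as smooth as required. In the coordinate $\xi=\int_0^{x_1}(h_2-h_1)^{-1}$ we have $\sigma_t(\xi)=\xi+t+O(t^2)$ in $C^1$. We distinguish two cases.

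\emph{(i) $\sigma_t'(\xi)$ is not identically $1$ in any neighbourhood of $(t,\xi)=(0,0)$.} Fix a small interval $J=[-\eta,\eta]$. For some available $t$, one of $\sigma_t^{\pm1}$ maps an interior point of $J$ to an interior point with derivative greater than $1$. Furthermore, powers of $\sigma_{t'}$ approximate any small translation in $C^1$ as $t'\to0$. We alternate such approximate translations with the expanding map. For each $\xi\in J$, this gives a composition $\Phi$ of available maps and their inverses with $\Phi(\xi)\in\operatorname{int}J$ and $\Phi'(\xi)>2$, all intermediate points lying in $(-2\eta,2\eta)$.

By compactness, there are $\Phi_1,\dots,\Phi_M$ and cutoffs $\chi_i$ with sum $1$ on $J$ such that $\Phi_i$ has these properties on $\supp\chi_i$. On the space of $C^k$ functions supported in $J$, put
\[
Lf=\sum_i(\chi_if)\circ\Phi_i^{-1}.
\]
Telescoping shows that $f-Lf$ is a sum of terms \eqref{eq:cob}. The chain rule gives
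\[
\|(Lf)^{(k)}\|_\infty\le M2^{-k}\|f^{(k)}\|_\infty+C_k\|f\|_{C^{k-1}}.
\]
For large $k$ and all $\lambda\in[0,1]$, it follows that $\|f\|_{C^k}\le C(\|f-\lambda Lf\|_{C^k}+\|f\|_{C^{k-1}})$. Hence each $I-\lambda L$ is semi-Fredholm. By continuity of the index, the range of $I-L$ has finite codimension.

\emph{(ii) All $\sigma_t$ with small $t$ are translations near $0$.} Then two small arcs around the crossings have smooth coordinates $\xi,\xi'$ in which chords with normal $\theta$ satisfy $\xi'-\xi=a(\theta)$, where $a'\ne0$. We take the arcs from a fixed countable base of $\Gamma_0$, and fix one choice of coordinates for each pair of arcs with this property. For almost every triple $(\theta,\theta',\theta'')$, the numbers $\alpha=a(\theta')-a(\theta)$ and $\beta=a(\theta'')-a(\theta)$ satisfy
\begin{equation}\label{eq:dioph}
\inf_{l\in\mathbb Z\setminus\{0\}}l^2\dist(l\beta/\alpha,\mathbb Z)>0.
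\end{equation}
This is our first condition on $D$. Let $\theta$ be the normal of the given line, and choose $\theta',\theta''\in D$ with $0<\alpha,\beta<\eta$ for a small $\eta$.

Let $f\in C_c^{k+4}(-\eta,\eta)$ have integral zero. By \eqref{eq:dioph} and Fourier series, there is an $\alpha$-periodic $G\in C^k$ with $G-G(\cdot+\beta)=\sum_lf(\cdot+l\alpha)$. Choose $\chi\in C_c^\infty(-\alpha,\alpha)$ with $\sum_l\chi(\cdot+l\alpha)=1$, and put
\[
v_2=\chi G,\qquad \tilde f=f-v_2+v_2(\cdot+\beta),\qquad v_1=\sum_{l\ge0}\tilde f(\cdot+l\alpha).
\]
The $\alpha$-periodization of $\tilde f$ vanishes, so $v_1$ is supported in $[-2\eta,2\eta]$. Finally,
$f=v_1-v_1(\cdot+\alpha)+v_2-v_2(\cdot+\beta)$, as required.
\end{proof}

\section{Backprojections near junctions}\label{sec:junctions}

Fix $z\in\Sigma$. Take orthonormal coordinates centred at $z$, at a rational angle, such that no branch is tangent to $x_1=0$. We describe the side $x_1>0$; the other side is treated by rotating through $\pi$. The branches on this side are
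\[
x_2=x_1\gamma_i(x_1),\quad 1\le i\le M,\qquad \gamma_1(0)<\dots<\gamma_M(0),
\]
with smooth $\gamma_i$. We use lines $x_1+t_jx_2=\mathrm{const}$ whose \emph{slopes} $t_j$ are so small that $|t_j\gamma_i(0)|\le\frac12$ for the branches on both sides.

Parametrize the branches by $\tau=-\log x_1$. Write a profile as $w_j(-\log s)$ for $s=x_1+t_jx_2>0$, and let it vanish for $s\le0$. Near $z$ the trace is then zero on the other side, and on branch $i$ it is
\[
(Tw)_i=\sum_jw_j\circ\varphi_{ji},\qquad
\varphi_{ji}(\tau)=\tau-\log\big(1+t_j\gamma_i(e^{-\tau})\big).
\]
With $b_{ji}=\log(1+t_j\gamma_i(0))$, we have $\varphi_{ji}(\tau)=\tau-b_{ji}+O(e^{-\tau})$, and the same bound holds for all derivatives of the remainder. The limit operator is
\[
(T_0w)_i=\sum_jw_j(\cdot-b_{ji}).
\]
Besides Sobolev norms in $\tau$, we use
\[
\|f\|_{k,\kappa}=\max_{l\le k}\sup_\tau e^{\kappa\tau}|f^{(l)}(\tau)|.
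\]
If $\|w\|_{k,\kappa}<\infty$, the $l$th derivative of the profile with respect to $s$ is $O(s^{\kappa-l})$ for $l\le k$. In particular, for $\kappa>k$ it is $C^k$ with vanishing derivatives at $s=0$.

\begin{lemma}[Transport]\label{lem:transport}
Given $M$ distinct slopes, there are $b,c,\kappa_0>0$ such that the following holds for all large $\tau_0$. In each case below there is a linear map $f\mapsto(w,f_1)$ with $Tw=f-f_1$ and $\supp w\subset[\tau_0-b,\infty)$.
\begin{itemize}
\item[(i)] Let $l\in\mathbb N$, and let $f$ be supported in a fixed compact subinterval of $[\tau_0-1,\infty)$. Then $\supp f_1\subset[cl-C,bl+C]$, $w$ vanishes beyond $bl+C$, and
\[
\|w\|_{H^s}+\|f_1\|_{H^s}\le C_se^{bl}\|f\|_{H^s}\qquad(s\in\mathbb Z),
\]
with constants independent of $l$.
\item[(ii)] Let $f$ be supported in $[\tau_0,\infty)$ with $\|f\|_{0,\kappa_0}<\infty$. Then $\supp f_1\subset[\tau_0,\tau_0+b+1]$, and
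\[
\|w\|_{k,\kappa}+\|f_1\|_{C^k}\le C_{k,\kappa}\|f\|_{k,\kappa}\qquad(k\ge0,\ \kappa\ge\kappa_0).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Order the slopes increasingly. For a permutation $\pi$, define $(Bf)_{\pi(i)}=f_i\circ\varphi_{\pi(i)i}^{-1}$ and write $TB=I-A$. Up to sign, $A$ moves a function from each branch $i$ to each branch $i'\ne i$, with displacement
\[
b_{\pi(i)i'}-b_{\pi(i)i}+O(e^{-\tau}).
\]
Since
\[
(1+t\gamma)(1+t'\gamma')-(1+t\gamma')(1+t'\gamma)=(t'-t)(\gamma'-\gamma),
\]
the sum $\sum_ib_{\pi(i)i}$ has a unique maximum at the identity and a unique minimum at the reversal. For the reversal, the limiting displacements therefore have positive sum around every cycle of branches. Hence there are numbers $\beta_i$ such that, for large $\tau$, each step increases $\tau+\beta_i$ by at least some $c>0$. For the identity, with other $\beta_i$, each step decreases it by at least $c$. Take $b$ large compared with $\log M$, the $b_{ji}$ and the $\beta_i$.

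In both cases, the values $e^{-\tau}$ along any sequence of steps in the region of large $\tau$ have a uniformly bounded sum. The logarithm of the derivative of a composition is the sum of those of its steps. By induction on the order of differentiation, all compositions and their inverses have derivatives bounded independently of the number of steps.

For (i), use the reversal, $w=B\sum_{j<l}A^jf$ and $f_1=A^lf$. The operator $A^j$ consists of at most $M^{j+1}$ compositions, each uniformly bounded on $H^s$ (by duality if $s<0$).

For (ii), use the identity. Let $\chi$ be smooth, zero for $\tau\le\tau_0+b$ and one for $\tau\ge\tau_0+b+1$. Put
\[
v=\sum_{j\ge0}(A\chi)^jf,\qquad w=B\chi v,\qquad f_1=(1-\chi)v.
\]
A sequence of steps meets $\supp\chi'$ a bounded number of times. So $(A\chi)^j$ has norm at most $C_{k,\kappa}M^je^{-\kappa cj}$ with respect to $\|\cdot\|_{k,\kappa}$, and the series converges for $\kappa\ge\kappa_0:=1+c^{-1}\log M$. The identity $v-A\chi v=f$ gives $Tw=f-f_1$.
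\end{proof}

It is essential that the growth rate $b$ does not depend on $s$. To invert $T_0$, we use the following case of \cite{Hormander}. If $F_1,\dots,F_r$ are Laplace transforms of compactly supported distributions on $\R$ and
\begin{equation}\label{eq:horm}
\sum_i|F_i(\lambda)|\ge c(1+|\lambda|)^{-C}e^{-C|\operatorname{Re}\lambda|}\qquad(\lambda\in\mathbb C),
\end{equation}
then $\sum_iF_iG_i=1$ for some $G_i$ of the same class.

\begin{lemma}[Straight branches]\label{lem:model}
For almost every choice of $N_0=M(2M+4)$ slopes, there are a matrix $H$ of convolutions with compactly supported distributions and $\varrho\in C_c^\infty(\R)$ such that $T_0Hf=f-\varrho*f$.
\end{lemma}
\begin{proof}
The symbol of $T_0$ is the $M\times N_0$ matrix $(e^{-\lambda b_{ji}})$. For a unit vector $a\in\mathbb C^M$, put
\[
h(t)=\sum_ia_i(1+t\gamma_i(0))^{-\lambda}.
\]
Fix $R$, and let $|\operatorname{Re}\lambda|\le R$ with $|\lambda|$ large. Up to $O(1/|\lambda|)$, the vector $(\lambda^{-l}h^{(l)}(t))_{l<M}$ is obtained from the summands of $h$ by the Vandermonde matrix with the distinct nodes $-\gamma_i(0)/(1+t\gamma_i(0))$. Its norm is therefore bounded below, while $\lambda^{-l}h^{(l)}$ is bounded for $l\le M$.

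In the variable $|\lambda|t$, it follows that on every interval of a fixed small length, some derivative of order less than $M$ of $\operatorname{Re}h$ or $\operatorname{Im}h$ stays away from zero. A real function whose $l$th derivative, $l\ge1$, is at least $1$ in modulus on an interval has modulus at most $\eps$ only on a subset of measure $O(\eps^{1/l})$. Summing over the intervals gives, for small $\eps$,
\[
|\{t:|h(t)|\le\eps\}|\le C\eps^{1/M}.
\]
For $l\le|\operatorname{Im}\lambda|\le l+1$, take a $1/l$-net of the pairs $(a,\lambda)$ with $O(l^{2M+1})$ elements. Since $h$ is uniformly Lipschitz in $(a,\lambda)$, the set of slopes for which some pair satisfies $\max_j|h(t_j)|\le1/l$ has measure $O(l^{2M+1-N_0/M})=O(l^{-3})$. By the Borel--Cantelli lemma, for almost all slopes and every $R\in\mathbb N$, the least singular value of the symbol is at least $1/|\lambda|$ in this strip, outside a compact set.

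By the Cauchy--Binet formula, the maximal minors $\Delta_I$ satisfy \eqref{eq:horm} there. They also satisfy it for large $|\operatorname{Re}\lambda|$, because each minor has a unique largest and a unique smallest exponent, as shown in the previous proof. On the remaining compact set, the Laplace transform $\hat\varrho_0$ of a suitable $\varrho_0\in C_c^\infty$ has no zero. Hence $\sum_I\Delta_IG_I+\hat\varrho_0G_0=1$. Let $H$ have as its symbol the sum of the corresponding adjugate matrices, padded with zeros and multiplied by $G_I$. Put $\hat\varrho=\hat\varrho_0G_0$, and take real parts of the kernels.
\end{proof}

Our second condition on $D$ is that this lemma applies to all tuples of distinct small slopes from $D$, at every vertex and for every rational choice of coordinates.

Call $z$ \emph{$V$-accessible} if there is a nonempty open arc $\Theta_z\subset\Theta$ such that every line through $z$ with normal in $\Theta_z$ is transversal to the branches at $z$ and meets $\Gamma\setminus\{z\}$ only in $O(V)$.

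\begin{proposition}[Junctions]\label{prop:junction}
If $z$ is $V$-accessible, then $O(V\cup\{z\})$ contains a punctured neighbourhood of $z$ in $\Gamma$.
\end{proposition}
\begin{proof}
Choose the $x_1$-axis in $\Theta_z$ and $N_0$ small slopes from $D\cap\Theta_z$. It suffices to treat one side. For large $\tau_0$, profiles supported in $[\tau_0-b,\infty)$ are backprojected to thin strips that avoid the other vertices. Their trace is $Tw$ plus an error supported in a fixed compact subset of $O(V)$.

Let $J=[\tau_0,\tau_1]$ with any $\tau_1\ge\tau_0+b+1$, and let $H^k_J$ be the space of $M$-tuples of $H^k$ functions supported in $J$. By Lemma~\ref{lem:bounded}, it is enough to prove that for each $m$ and large $k$, the elements of $H^k_J$ of the form $Tw$, with such profiles and $\|w\|_{m,m+1}<\infty$, have finite codimension.

\emph{Step 1: an approximate solution.} Let $f$ be smooth and supported in $J'=[\tau_0-1,\tau_1+1]$. Lemma~\ref{lem:transport}(i) with $l$ steps gives $Tw_1=f-f_1$. Put $E=(T_0-T)H$, so that $TH=I-E-\varrho*$. For an integer $q$ with $qc\ge1+b+\kappa_0b$, define
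\[
w_2=H\sum_{i<q}E^if_1,\qquad f_2=E^qf_1+\varrho*\sum_{i<q}E^if_1.
\]
Then $Tw_2=f_1-f_2$. All these functions are supported in $[cl-C,bl+C]$, which lies beyond $\tau_0$ for $l\ge l_0$.

The operator $H$ loses a fixed number $\mu_0$ of derivatives. On functions with such supports, $T-T_0:H^{s+1}\to H^s$ has norm at most $C_se^{-cl}$ for each $s\in\mathbb Z$. This follows by integrating $w_j'$ between $\tau-b_{ji}$ and $\varphi_{ji}(\tau)$. With $\mu=q(\mu_0+1)+1$, we obtain for all $k,s\ge0$ that
\[
\|f_2\|_{H^{k+1}}\le C_{k,s}e^{bl}\big(e^{-qcl}\|f\|_{H^{k+\mu}}+\|f\|_{H^{-s}}\big).
\]
Next, Lemma~\ref{lem:transport}(ii) gives $Tw_3=f_2-R_lf$ with $R_lf$ supported in $J$. Here $\|f_2\|_{k,\kappa}\le Ce^{\kappa bl}\|f_2\|_{H^{k+1}}$. Thus $W_lf:=w_1+w_2+w_3$ satisfies $TW_lf=f-R_lf$, and
\begin{align}
\|R_lf\|_{H^k}&\le C_{k,s}\big(e^{-l}\|f\|_{H^{k+\mu}}+e^{(1+\kappa_0)bl}\|f\|_{H^{-s}}\big),\label{eq:R}\\
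\|W_lf\|_{m,m+1}&\le C_me^{C_ml}\|f\|_{H^{m+\mu}}.\label{eq:W}
\end{align}
The loss $\mu$ is independent of $k$, $m$ and $l$.

\emph{Step 2: choosing the depth by frequency.} Let $f\in H^k_J$. Multiply its Littlewood--Paley pieces by a cutoff that is supported in $J'$ and equals $1$ on $J$. This gives a linear decomposition $f=\sum_{\nu\ge0}f^\nu$ with
\[
\|f^\nu\|_{H^s}\le C2^{\nu(s-k)}\|f\|_{H^k}\qquad(s\in\mathbb Z).
\]
Put $l_\nu=l_0+(\mu+1)\nu$. Apply \eqref{eq:R} with $k+1$ in place of $k$. The first term is $O((2/e)^{(\mu+1)\nu})\|f\|_{H^k}$, and the second is summable if $s$ is large. Hence $Rf=\sum_\nu R_{l_\nu}f^\nu$ defines a bounded map $H^k_J\to H^{k+1}_J$, which is compact on $H^k_J$. For large $k$, \eqref{eq:W} shows that $w=\sum_\nu W_{l_\nu}f^\nu$ converges in $\|\cdot\|_{m,m+1}$. We have $Tw=(I-R)f$, and the range of $I-R$ has finite codimension.
\end{proof}

\begin{proposition}[Exhaustion]\label{prop:exhaust}
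We have $O(\Sigma)=\Gamma_0$. Moreover, the vertices can be ordered so that each $z$ is $V_z$-accessible, where $V_z$ is the set of its predecessors.
\end{proposition}
\begin{proof}
Start with $V=\emptyset$. Let $Z$ be the closure of $\Gamma_0\setminus O(V)$, and suppose that $Z\ne\emptyset$. For almost every $\theta\in\Theta$, the function $x\cdot\theta$ has a unique maximizer $x_\theta$ on $Z$, since support functions are differentiable almost everywhere. By Sard's theorem, we may also assume that $\Gamma_0$ has nonzero curvature wherever $\theta$ is normal to it.

Suppose $x_\theta\notin\Sigma$ for such a $\theta$. A local defining function of $\Gamma$ has a nonzero first or second derivative along the support line at $x_\theta$. This persists for nearby directions in a small disc around $x_\theta$. Outside the disc, nearby lines miss $Z$. Tilt the line slightly about $x_\theta$ so that its normal is in $D$, it avoids $\Sigma$, and it is transversal at $x_\theta$. It then has at most one further intersection with $\Gamma$ in the disc, which is also transversal. Lemma~\ref{lem:two} gives $x_\theta\in O(V)$, a contradiction.

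Thus $x_\theta\in\Sigma$ for almost every $\theta$. Some vertex $z$ is then the unique maximizer for two nearby normals, and hence for all normals between them. Choose a subarc for which the lines through $z$ contain no other vertex and are tangent to no branch at $z$. This shows that $z$ is $V$-accessible. Add $z$ to $V$. By Proposition~\ref{prop:junction}, $z$ does not belong to any later set $Z$.

After finitely many steps, $Z=\emptyset$. Every remaining vertex is then accessible, and we append these in any order.
\end{proof}

\section{The source condition}\label{sec:source}

At a corner, we need a backprojection that changes sign across the edges but not across their continuations. It will have only finite smoothness along some lines through the vertex. For each $z$, fix a finite set $D_z\subset D\cap\Theta_z$ of nearby directions, with two more elements than there are branches at $z$. Let $L_z$ be the union of the corresponding lines through $z$.

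\begin{lemma}[Prescribed signs]\label{lem:sign}
Assign a sign to each sector between the branches at $z$. For every sufficiently large integer $\kappa$, there is a backprojection $\phi$ with directions in $D_z$ and $C^{\kappa-1}$ profiles that is smooth off $L_z$ and vanishes near the other vertices. Near $z$, it has the assigned signs and satisfies
\[
|\phi(x)|\ge c\dist(x,\Gamma)\,|x-z|^{\kappa-1}.
\]
\end{lemma}
\begin{proof}
Use the coordinates of Section~\ref{sec:junctions}. Suppose that the sign changes across $r\ge0$ of the branches on the side $x_1>0$. For slopes $t_0<\dots<t_r$ and $\kappa\ge r+2$, consider
\[
h(x)=\sum_{j=0}^rc_j\,\ell_j(x)_+^\kappa,\qquad \ell_j(x)=x_1+t_jx_2,
\]
on the open sector $G_r=\bigcup_{j\le r}\{\ell_j>0\}$.

We claim that if all $c_j\ne0$, then $h$ has at most $r$ zero rays in $G_r$, counted with multiplicity. This is clear for $r=0$. For $r>0$, the derivative $\tilde h=(\partial_2-t_r\partial_1)h$ has the same form without the last term, and all zeros of $h$ in $G_r$ lie in $G_{r-1}$. By Rolle's theorem on the line $\ell_r=1$, at most one zero in $\{\ell_r>0\}$ is lost in passing to $\tilde h$. None is lost in $\{\ell_r<0\}$, because $h$ also vanishes at the endpoint of the half-line $G_r\cap\{\ell_r=-1\}$. On $\ell_r=0$ the derivative is tangential, so the multiplicity does not decrease. The claim follows by induction.

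Choose $(c_j)\ne0$ so that $h$ vanishes on the tangent rays of the $r$ branches. These rays lie in all the half-planes $\{\ell_j>0\}$. By the claim, no $c_j$ vanishes, these zeros are simple, and there are no others in $G_r$. Hence one of $\pm h$ has the assigned signs on $G_r$, with the branches replaced by their tangent rays. Add the analogous function for the other side, built from different slopes. The two sectors cover all rays, and the signs agree on their overlaps. The sum, again denoted by $h$, therefore has the assigned signs everywhere, and its only zeros are simple ones on the rays where the sign changes.

On the corresponding curved branches, $h$ equals $x_1^{\kappa+1}$ times a smooth function. For $\kappa\ge\kappa_0$, Lemma~\ref{lem:transport}(ii) removes this trace near $z$, using profiles with finite norms $\|\cdot\|_{k,\kappa+1}$ for all $k$. The correction is $O(|x-z|^{\kappa+1})$, and its gradient is $O(|x-z|^\kappa)$. In narrow cones around these branches, the corrected function thus vanishes on the branch and has transversal derivative at least $c|x-z|^{\kappa-1}$ in modulus. Outside the cones, $|h|\ge c|x-z|^\kappa$ dominates the correction. Finally, cut off the profiles outside small intervals around $z\cdot\theta$, $\theta\in D_z$.
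\end{proof}

For given exponents $\kappa_z\ge2$, let $\B$ be the space of all functions $f$ such that for each $\eps>0$ some finite backprojection $p$, with directions in $D$ and $C^1$ profiles, satisfies $|f-p|\le\eps\omega$ on $\Omega$. Integration from a nearest point of $\Gamma$ shows that
\begin{equation}\label{eq:grad}
e|_\Gamma=0,\quad|\nabla e|\le\eps\prod_z|x-z|^{\kappa_z-1}\quad\Longrightarrow\quad|e|\le C\eps\omega.
\end{equation}
Every polynomial is a finite backprojection, because the powers $(x\cdot\theta)^l$ for $l+1$ nonparallel directions span the homogeneous polynomials of degree $l$.

\begin{lemma}[Approximation]\label{lem:approx}
\textup{(i)} Every smooth function that is constant near each vertex belongs to $\B$.

\textup{(ii)} Let $S\subset O(V)$ be compact, let $m\ge2$ satisfy $m\ge\kappa_z$ for all $z\in V$, and take $k$ from Lemma~\ref{lem:bounded}. If $f\in C^k_c(\R^2\setminus\Sigma)$ and $\Gamma\cap\supp f$ lies in the relative interior of $S$, then $f\in\B$.
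\end{lemma}
\begin{proof}
We use the following elementary fact. If $X_0$ is a closed subspace of finite codimension in a Banach space and $X_1$ is a dense subspace, then every element can be approximated from $X_1$ with error in $X_0$. Indeed, $X_1$ contains a complement of $X_0$.

(i) Subtracting a smooth function of $x\cdot\theta$, with $\theta\in D$ separating the vertices, we may assume that $f$ vanishes near $\Sigma$. Let $m=\max(\{2\}\cup\{\kappa_z\})$ and $\Pi(x)=\prod_z|x-z|^{2l}$, with $k\ge m$ and $l\gg k$ to be fixed below.

For $h\in C^k(\overline\Omega)$, the restriction of $\Pi h$ to the branches at $z$ has norm $\|\cdot\|_{k,2l}$ at most $C\|h\|_{C^k}$. Cut it off near $z$ and apply Lemma~\ref{lem:transport}(ii) on both sides of every vertex, with directions in $D_z$. This gives profiles with vanishing $k$-jets at all vertices, depending linearly and boundedly on $h$, whose trace equals $\Pi h$ near $\Sigma$. The residual lies in $C^k_S$, where the compact set $S\subset\Gamma_0$ is independent of $k$ and $l$. Since $S\subset O(\Sigma)$, we can now take $k$ from Lemma~\ref{lem:bounded} and then fix $l$.

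For $h$ in a closed subspace $X_0$ of finite codimension, that lemma removes the residual. By \eqref{eq:grad}, we obtain a backprojection $p$ with $|\Pi h-p|\le C\|h\|_{C^k}\omega$. Choose a polynomial $P$ such that $h=f/\Pi-P$ is small and belongs to $X_0$. Then $\Pi P+p$ approximates $f$ as required.

(ii) Choose a bounded open set $U\supset\supp f$ with $\overline U\cap\Gamma\subset S$, and work in the closure of $C_c^\infty(U)$ in $C^k$. There is an $f_0\in C_c^\infty(U)$ such that $f-f_0$ is arbitrarily small and its restriction to $\Gamma$ lies in the subspace of Lemma~\ref{lem:bounded}. The resulting backprojection vanishes to order $m$ at the vertices in $V$, and in fixed neighbourhoods of the others. Now apply \eqref{eq:grad} to its difference from $f-f_0$, and (i) to $f_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose the exponents in the order given by Proposition~\ref{prop:exhaust}. The set $(L_z\cap\Gamma)\setminus\{z\}$ is compact and has a compact neighbourhood $S_z$ in $O(V_z)$. The number $k$ in Lemma~\ref{lem:approx}(ii) for $S_z$ and $V_z$ involves only the exponents of the predecessors of $z$. Choose $\kappa_z\ge k+1$, large enough for Lemma~\ref{lem:sign}.

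Let $\phi$ be any function given by that lemma with $\kappa=\kappa_z$, and let $\chi$ be a smooth cutoff equal to $1$ near $z$. Then $(1-\chi)\phi$ vanishes near $\Sigma$. On $\Omega$, it is the sum of a smooth function vanishing near $\Sigma$ and a $C^{\kappa_z-1}$ function whose support meets $\Gamma$ only in the interior of $S_z$. By Lemma~\ref{lem:approx} it lies in $\B$, and therefore so does $\chi\phi$.

Next we construct near each $x_0\in\overline\Omega$ an $\R^n$-valued function $p$ such that
\begin{equation}\label{eq:gap}
s_i(p(x))-s_j(p(x))\ge c\,\omega(x)\qquad\text{if }u^\dag(x)=u_i\text{ and }j\ne i.
\end{equation}
If $x_0\notin\Gamma$, take $p=u^\dag(x_0)$. If $x_0\in\Gamma$, choose for each $i\in I=I(x_0)$ a continuous function $\phi_i$ near $x_0$ that is at least $c\omega$ where $u^\dag=u_i$ and nonpositive elsewhere. At a point of $\Gamma_0$, a signed distance function or a constant will do. At a vertex, use Lemma~\ref{lem:sign}. By affine independence, there are vectors $e_l$ with $(u_i-u_j)\cdot e_l=\delta_{il}-\delta_{jl}$ for $i,j,l\in I$. With $\zeta$ from (A2), put
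\[
p=\zeta+\eps\sum_{l\in I}\phi_le_l.
\]
For $i,j\in I$, we have $s_i(p)-s_j(p)=\eps(\phi_i-\phi_j)$. For $i\in I$ and $j\notin I$, the difference is bounded below by a positive constant if $\eps$ is small. This proves \eqref{eq:gap} locally.

The inequalities \eqref{eq:gap} are affine in $p$. They are thus preserved when we glue the local functions by a smooth partition of unity that is constant near each vertex. Each component of the glued function is the sum of a smooth function that is constant near each vertex and of multiples of functions $\chi\phi$ as above. It therefore belongs to $\B$. Hence some finite backprojection $p=K_N^*w$ satisfies \eqref{eq:gap} on $\Omega\setminus\Gamma$ with a smaller constant. Integrating \eqref{eq:growth} with $q=p(x)$ gives \eqref{eq:main}.
\end{proof}

\section{Conclusion}

For planar objects with piecewise smooth edges, no cusps and admissible contacts, the multi-bang source condition holds almost surely once sufficiently many random views are available, from any angular range. The convex problem then recovers the object exactly, including its corners and junctions, and the regularized solutions converge at a H\"older rate.

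The proof uses compactness and gives no explicit bound on the number of views or on the exponents $\kappa_z$. We do not claim that the rate near the vertices is optimal. It would be useful to bound these quantities in terms of the geometry. Cusps require a different limit system and are not covered, and neither are the edges and vertices of three-dimensional bodies.

\end{document}
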